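# Connected Covers and Connected Bags in Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connected cover constraint of Lanzinger, Okulmus, Pichler, Selzer and Gottlob removes Cartesian products from the local joins of a hypertree decomposition. However, the variables that connect a cover need not belong to its bag, so the products can return when projections are pushed below the joins. We ask how much width it costs to prevent this. For connected hypergraphs, we first show that soft hypertree decompositions approximate the optimal connected cover width $k$ within $3k+1$. We then show that connecting the bags themselves costs more than any constant factor: width $\Omega(k\log k/\log\log k)$ can be necessary, even for graphs. On the other hand, width $O(k^2)$ always suffices, and width $O(k^{9/5}\log k)$ suffices if the arity is bounded. For graphs, this improves the quadratic duality bound of Hamann and Weißauer for connected tree-width. We also answer both open problems of their paper in the negative.

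## 1 Introduction

A hypertree decomposition reduces the evaluation of a conjunctive query (CQ) to that of an acyclic one [8]. At every node, one joins the relations of an edge cover and projects the result to the bag. The width bounds the number of relations in such a join, but it does not distinguish a selective join from a Cartesian product. Lanzinger et al. [14] therefore introduced the constraint $\mathsf{ConCov}$, which requires every bag to have a *connected* cover. They showed how to enforce it on their soft hypertree decompositions, and it accounted for large gains in their experiments.

The constraint depends on the order in which joins and projections are carried out. Suppose that the bag $\{w,y,z\}$ is covered by $R(w,x)$, $S(x,y)$ and $T(y,z)$. This cover is connected. But if each relation is first projected to the bag, then $x$ disappears and we are left with the product $\pi_wR\times(\pi_yS\bowtie T)$. We cannot simply add $x$ to the bag. It would have to be carried along the tree from its other occurrences, and many such variables may compete for the same nodes. This leads to our question:

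> If a query has a decomposition with connected covers of size $k$, what width is needed for covers that stay connected after projection to the bags?

We call the stronger constraint $\mathsf{ConBag}$. We write $\mathit{ccw}(H)$ and $\mathit{cbw}(H)$ for the generalised hypertree width of a hypergraph $H$ under $\mathsf{ConCov}$ and under $\mathsf{ConBag}$, respectively.

We are not aware of earlier work on this question for hypergraphs. For graphs, the two measures turn out to be the weak connected tree-width of Hamann and Weißauer [10] and the connected tree-width of Diestel and Müller [4]. It is known that the second is at most quadratic in the first, and that their ratio can approach $6/5$. Whether the ratio is bounded was left open in [10].

**Contributions.** All hypergraphs below are connected.

- We show that the guarantee $\mathit{hw}\le 3\,\mathit{ghw}+1$ of [1] survives $\mathsf{ConCov}$. If $\beta(H)$ denotes the largest connected order of a bramble, then
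$$\beta(H)\le \mathit{ccw}(H)\le \mathsf{ConCov}\text{-}\mathit{shw}(H)\le 3\beta(H)+1 .$$
The first inequality can be strict, even for graphs. This answers Problem 1 of [10].
- We show that no constant factor pays for $\mathsf{ConBag}$. There are graphs with $\mathit{ccw}\le k$ and $\mathit{cbw}=\Omega(k\log k/\log\log k)$. This answers Problem 2 of [10]. It also shows that the duality conjectured in [4], whose exact form was refuted in [10], fails even up to a constant factor.
- We show that $\mathit{ccw}(H)\le k$ implies $\mathit{cbw}(H)=O(k^2)$ for arbitrary arity, and $\mathit{cbw}(H)=O(k^{9/5}\log k)$ for bounded arity. In particular, the quadratic bound for graphs is not of the right order.

For bounded arity, the price of connected bags is thus superlinear and subquadratic. We do not determine its exact order.

**Structure.** Section 2 fixes notation, and Section 3 relates the two constraints to earlier work on graphs. Section 4 treats connected covers. We prove the lower bound for connected bags in Section 5 and the upper bounds in Section 6.

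## 2 Preliminaries

Hypergraphs are finite and connected, their edges are non-empty, and every vertex lies in an edge. A *graph* is a hypergraph whose edges all have size two. Paths, distances and connected vertex sets refer to the Gaifman graph, in which two vertices are adjacent if they lie in a common edge. For $C\subseteq V(H)$, we write $N(C)$ for the set of neighbours of $C$ outside $C$, and $N[C]=C\cup N(C)$. The *components of a vertex set* are those of the subgraph it induces.

A non-empty family of non-empty sets is *connected* if its intersection graph is connected. A *cover* of $B\subseteq V(H)$ is a set $\lambda$ of edges with $B\subseteq\bigcup\lambda$. The union of a connected set of $k$ edges is a connected vertex set of diameter at most $k$.

A *tree decomposition* (TD) assigns a non-empty bag $B_t$ to every node $t$ of a tree $T$. Every edge must lie in a bag, and the bags containing any given vertex must form a subtree. A *hypertree decomposition* (HD) of width $k$ is a rooted TD with covers $\lambda_t$ of size at most $k$ that satisfy the *special condition*: each vertex of $\bigcup\lambda_t$ that occurs below $t$ belongs to $B_t$.

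A *soft HD* of width $k$ [14] is a rooted TD with two properties. First, every bag has the form $\bigcup\lambda_1\cap N[C]$, where $\lambda_1,\lambda_2$ are sets of at most $k$ edges and $C$ is a component of $V(H)\setminus\bigcup\lambda_2$. Second, it is in *component normal form*: for every child $c$ of a node $t$, the bags in the subtree at $c$ have union $N[C]\cup(B_t\cap B_c)$ for exactly one component $C$ of $V(H)\setminus B_t$.

Two vertex sets *touch* if they intersect or contain adjacent vertices. A *bramble* is a family of pairwise touching connected sets. We use the following standard facts about TDs (see [3, Chapter 12] and [15]).

- **(F1)** The pairs of vertices that share a bag form a chordal graph, and every clique of this graph lies in a bag.
- **(F2)** If all bags have at most $M$ vertices, then two vertices joined by $M+1$ internally disjoint paths share a bag.
- **(F3)** For every vertex set $Q$ there is a node $t$ such that the bags of each component of $T-t$ contain, in total, at most $|Q|/2$ vertices of $Q\setminus B_t$.
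- **(F4)** For every bramble, some bag meets all its members.

Our upper bounds build decompositions from the root downwards, in the following form.

**Lemma 1.** *Let $T$ be a finite rooted tree with vertex sets $C_t,W_t,B_t$ at every node $t$. Suppose that*

1. *$C_t=V(H)$ at the root, and $N(C_t)\subseteq W_t\subseteq B_t$ at every node;*
2. *the children $c$ of $t$ correspond bijectively to the components $C_c$ of $C_t\setminus W_t$;*
3. *$B_t\cap C_c\subseteq B_c\subseteq B_t\cup C_c$ for every child $c$ of $t$.*

*Then $(T,B)$ is a TD of $H$.*

*Proof.* For an edge $e$, the nodes with $e\cap C_t\neq\emptyset$ form a path from the root. At its last node, we have $e\subseteq N[C_t]$ and $e\cap C_t\subseteq W_t$, so $e\subseteq B_t$.

For a vertex $v$, the nodes with $v\in C_t$ also form a path from the root. Once $v$ is in a bag on this path, it stays in all later bags on the path. A node off the path has $v$ in its bag only if its parent does. Hence the bags containing $v$ form a subtree. ∎

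## 3 Revisiting Connected Tree Decompositions

We now define the measures to be compared.

**Definition 1.** A TD satisfies $\mathsf{ConCov}$ with width $k$ if every bag has a connected cover of size at most $k$. It satisfies $\mathsf{ConBag}$ with width $k$ if every bag $B$ has a cover $\lambda$ of size at most $k$ such that $\{e\cap B\mid e\in\lambda\}$ is connected. The least such widths over all TDs of $H$ are $\mathit{ccw}(H)$ and $\mathit{cbw}(H)$, respectively.

Following [14], $\mathsf{ConCov}\text{-}\mathit{shw}(H)$ is the least $k$ for which some soft HD of width $k$ satisfies $\mathsf{ConCov}$ with width $k$.

**Definition 2.** The *connected order* of a bramble is the least size of a connected set of edges whose union meets all its members. We write $\beta(H)$ for the largest connected order of a bramble in $H$.

By (F4), we have $\beta(H)\le \mathit{ccw}(H)\le \mathit{cbw}(H)$.

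In a graph, a connected set of $k$ edges spans at most $k+1$ vertices, and a connected set of $k+1$ vertices has a spanning tree with $k$ edges. Hence $\mathit{cbw}(G)$ is the least width of a TD with connected bags. This is the *connected tree-width* of Diestel and Müller [4], which Jégou and Terrioux [11] introduced independently for constraint satisfaction. Likewise, $\mathit{ccw}(G)$ is the *weak connected tree-width* and $\beta(G)+1$ is the *connected bramble number* of [10].

Diestel and Müller bounded $\mathit{cbw}(G)$ by a function of $\beta(G)$ and conjectured that the two are equal. Hamann and Weißauer [10] proved $\mathit{cbw}(G)\le 2\beta(G)(\beta(G)-1)$ for graphs with a cycle, and refuted the conjecture by an asymptotic factor of $6/5$. They closed with two problems. Problem 1 asks whether $\beta(G)=\mathit{ccw}(G)$ always holds, which they suspected to be true. Problem 2 asks whether $\mathit{cbw}(G)=O(\mathit{ccw}(G))$.

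A recent preprint [13] studies the parameterised complexity of both graph measures and uses balanced separators to approximate the weak one. Its approximation guarantee for connected bags is again quadratic.

## 4 Connected Covers and Brambles

Adler, Gottlob and Grohe [1] prove $\mathit{hw}\le 3\,\mathit{ghw}+1$ by repeatedly halving a cover with a balanced separator. We follow their argument. The additional observation is that the half which is kept remains connected through the separator.

**Lemma 2.** *Let $\beta(H)\le k$, and let $U$ be a non-empty set of edges or of vertices. There is a connected set $\mu$ of at most $k$ edges such that every connected vertex set disjoint from $\bigcup\mu$ meets at most half of the members of $U$.*

*Proof.* Two connected sets that each meet more than half of the members of $U$ meet a common member, so they touch. These sets therefore form a bramble. Take a set $\mu$ that witnesses its connected order. ∎

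We say that $\mu$ *halves* $U$.

**Lemma 3.** *Let $\beta(H)\le k$, and let $U$ be a connected set of edges. There is a connected set $\lambda\supseteq U$ of at most $|U|+k$ edges with the following property. Every component of $V(H)\setminus\bigcup\lambda$ is also a component of $V(H)\setminus\bigcup U'$ for some connected set $U'$ of at most $\lfloor|U|/2\rfloor+k$ edges.*

*Proof.* Let $\mu$ halve $U$, and put $\lambda=U\cup\mu$. The connected set $\bigcup U$ must meet $\bigcup\mu$, so $\lambda$ is connected. Let $C$ be a component of $V(H)\setminus\bigcup\lambda$, and let $D$ be the component of $V(H)\setminus\bigcup\mu$ that contains it. Put
$$U'=\mu\cup\{f\in U\mid f\cap D\neq\emptyset\}.$$
This set has the required size. A vertex of $N(C)$ lies either in $\bigcup\mu$ or in $D\cap\bigcup U$, and hence in $\bigcup U'$. Thus $C$ is a component of $V(H)\setminus\bigcup U'$.

To see that $U'$ is connected, let $f_1\in U$ meet $D$. Take a shortest sequence $f_1,\dots,f_j$ in $U$ such that consecutive edges intersect and $f_j$ meets $\bigcup\mu$. The edges before $f_j$ avoid $\bigcup\mu$, so they lie in $D$. Hence all of $f_1,\dots,f_j$ meet $D$ and belong to $U'$. ∎

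**Theorem 4.** *Every connected hypergraph $H$ satisfies*
$$\beta(H)\le \mathit{ccw}(H)\le \mathsf{ConCov}\text{-}\mathit{shw}(H)\le 3\beta(H)+1 .$$
*The last bound is witnessed by a soft HD that is also an HD with connected covers $\lambda_t$. For fixed $k$, one can in polynomial time either find such a decomposition of width at most $3k+1$ or conclude that $\mathit{ccw}(H)>k$.*

*Proof.* Only the last inequality needs an argument. Let $\beta(H)\le k$. Every node $t$ receives a set $U_t$ of at most $2k$ edges and a component $C_t$ of $V(H)\setminus\bigcup U_t$. The set $U_t$ is empty at the root and connected elsewhere.

Choose an edge $e$ that meets $C_t$ and, unless $t$ is the root, also $N(C_t)$. Apply Lemma 3 to $U_t\cup\{e\}$ to obtain a connected set $\lambda_t$ of at most $3k+1$ edges. Put
$$B_t=W_t=\bigcup\lambda_t\cap N[C_t].$$
Each component of $C_t\setminus W_t$ is a component of $V(H)\setminus\bigcup\lambda_t$. We create a child for it, with the set $U'$ of at most $2k$ edges given by Lemma 3. Since $W_t$ meets $C_t$, the process ends after at most $|V(H)|$ nodes.

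By Lemma 1, the result is a TD. The bags in the subtree at $t$ have union $N[C_t]$, which gives both the special condition and component normal form. Every bag has the form required of a soft HD, with $\lambda_1=\lambda_t$ and $\lambda_2=U_t$.

For fixed $k$, the sets $\mu$ can be found by exhaustive search. If one of them does not exist, then $\mathit{ccw}(H)\ge\beta(H)>k$. ∎

Exact computation is hard. Adding one new vertex to all edges of $H$ gives a hypergraph whose $\mathit{ccw}$ equals $\mathit{ghw}(H)$. Thus deciding $\mathit{ccw}\le2$ is NP-hard by [7].

We next show that brambles do not determine $\mathit{ccw}$ exactly, which answers Problem 1 of [10].

**Theorem 5.** *There is a connected graph $G$ with $\beta(G)\le 8$ and $\mathit{ccw}(G)\ge 9$.*

*Proof.* Take a vertex $a$ and vertices $b_i,c_i$ for $i\in\mathbb Z_5$, with the edges $ac_i$, $b_ic_i$ and $b_ic_{i+1}$. Let $R=\{a,b_0,\dots,b_4\}$. Call two of these eleven vertices *tied* if at least one of them is in $R$, or if they are $c_i$ and $c_{i+1}$. For every tied pair, add ten *auxiliary* vertices adjacent to exactly this pair.

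Suppose that $\mathit{ccw}(G)\le8$. Then $G$ has a TD in which each bag lies in a connected set of at most nine vertices. By (F2), tied vertices share a bag. By (F1), the cycle $c_0,\dots,c_4$ of tied pairs has a chord $c_{i-1}c_{i+1}$, and some bag contains $R\cup\{c_{i-1},c_i,c_{i+1}\}$. This set already has nine vertices, and $b_{i+2}$ is isolated in it, a contradiction.

Now suppose that a bramble has connected order greater than $8$. It has no member $\{s\}$ with $s$ auxiliary, since the two edges at $s$ would then meet every member. Each set
$$X_i=R\cup\{c_i,c_{i+1},c_{i+3}\}$$
is connected and has nine vertices, so some member of the bramble avoids it.

Let $D_j$ consist of $c_j$ and its auxiliary neighbours. The components of $V(G)\setminus X_i$ are $D_{i+2}$, $D_{i+4}$ and single auxiliary vertices. Hence, for each $i$, there is $j(i)\in\{i+2,i+4\}$ such that $D_{j(i)}$ contains a member of the bramble. Distinct sets $D_j$ touch only if their indices are consecutive, so $j(i)$ takes at most two values. But each value serves at most two of the five indices $i$, a contradiction. ∎

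## 5 The Price of Connected Bags

We now show that $\mathit{cbw}$ is not linear in $\mathit{ccw}$. The construction uses dense graphs of large girth, which are the usual source of lower bounds for spanners [2] and have also been used against universal Steiner trees [12]. A short path in such a graph is cheap to connect by its own edges and expensive to connect without them. We let every pair of short paths be needed together somewhere. No decomposition can serve all these pairs, and the losses from many independent copies add up in a single bag.

**Theorem 6.** *There is a constant $\alpha>0$ such that, for every sufficiently large $k$, some connected graph $G$ satisfies*
$$\mathit{ccw}(G)\le k\qquad\text{and}\qquad \mathit{cbw}(G)\ge\alpha\,\frac{k\log k}{\log\log k}.$$

*Proof.* Put
$$n=\lfloor k/11\rfloor,\qquad g=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad h=\lceil n/g\rceil,\qquad M=ng.$$
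We need a connected graph $\Gamma$ with $n$ vertices, at least $2M+4n$ edges, and no cycle of length at most $2g$. It exists by the deletion argument of Erdős [5]. Let $d=n^{1/(2g)}\ge(\log n)^2$, and choose every edge independently with probability $d/n$. The expected number of edges is $(n-1)d/2$, and that of short cycles is at most $\sum_{j=3}^{2g}d^j/(2j)\le n$. Deleting one edge of every short cycle leaves enough edges for some outcome. Finally, join the components by bridges.

*Construction.* Take a rooted tree with all leaves at depth $h$, in which every inner node has one child for each pair $(P,P')$ of paths of length $g$ in $\Gamma$. Give each node $u$ its own copy $\Gamma_u$ of $\Gamma$, with every edge subdivided once. We call the original vertices *branch vertices* and the subdividing vertices *midpoints*.

Define $A_u=\emptyset$ at the root. If $v$ is the child of $u$ for $(P,P')$, let $A_v$ consist of $A_u$ and the branch vertices of $P$ and $P'$ in $\Gamma_u$. Let $S_u$ consist of $A_u$ and all branch vertices of $\Gamma_u$. For every $u$, join every two vertices of $S_u$ by $M+1$ new paths of length $2g$, which we call *ropes*. The resulting graph is $G$.

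*Claim A.* $\mathit{ccw}(G)\le k$.

Assign the bag $S_u$ to each node $u$. A branch vertex of $\Gamma_u$ then occurs at $u$ and in the whole subtrees of some of its children. Attach a leaf bag to $u$ for each of its ropes and for each subdivided edge of $\Gamma_u$. This gives a TD whose leaf bags are covered by paths of length at most $2g$.

To cover $S_u$, take a subdivided spanning tree of $\Gamma_u$, the at most $2h$ subdivided paths that make up $A_u$, and one rope from each of these paths to $\Gamma_u$. This connected cover has at most $2n+8gh\le 11n$ edges.

*Claim B.* Every TD of $G$ with connected bags has a bag with more than $M$ vertices.

Suppose that $(T,B)$ has connected bags of size at most $M$. We first show that, for every $u$, there are paths $P,P'$ of length $g$ in $\Gamma$ such that no bag contains midpoints of both of their copies in $\Gamma_u$.

Let $Q$ be the set of midpoints of $\Gamma_u$, and choose $t$ by (F3). Each midpoint outside $B_t$ occurs in exactly one component of $T-t$. Collect components until they contain at least $n$ such midpoints, and call this set of midpoints $Q_1$. Then $|Q_1|<n+|Q|/2$, so $Q_2=Q\setminus(B_t\cup Q_1)$ has more than $|Q|/2-M-n\ge n$ elements. No bag meets both $Q_1$ and $Q_2$. Viewed as a set of at least $n$ edges of $\Gamma$, each $Q_i$ contains a cycle, and hence a path of length $g$. These are the required paths.

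Starting at the root, always descend to the child for such a pair. Let $u$ be the leaf that we reach. By (F1) and (F2), some bag $B$ contains $A_u$. From each of the $h$ pairs along the way, select a path none of whose midpoints is in $B$. Let $Y\subseteq B$ be the set of the $h(g+1)$ branch vertices of the selected paths.

Every path in $G[B]$ between two distinct vertices of $Y$ has length at least $2g$. This is clear if it uses a rope. Otherwise it stays in one copy of $\Gamma$, where it joins two vertices of the selected path $P$ without using an edge of $P$. Its union with $P$ then contains a cycle of $\Gamma$, so it traverses more than $g$ subdivided edges.

The balls of radius $g-1$ in $G[B]$ around the vertices of $Y$ are therefore disjoint. Since $G[B]$ is connected, each has at least $g$ vertices. Thus $|B|\ge h(g+1)g>M$, a contradiction.

Claim B gives $\mathit{cbw}(G)\ge M=ng$, which completes the proof. ∎

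The lower bound concerns all TDs. It therefore applies to every level of the soft hierarchy of [14], with or without a normal form.

## 6 Constructing Connected Bags

In a top-down construction, a node $t$ may add any vertex of $C_t$ to its bag. A vertex outside $C_t$ is available only if the parent has it. We thus face two tasks. Vertices taken from $C_t$ must not accumulate in the bags below, and we must decide which vertices outside $C_t$ to retain. We treat the first task in Section 6.1 and the second in Section 6.2.

### 6.1 Arbitrary Arity

We first show that the boundary of a component can be connected by short paths through that component. The parity argument is adapted from [4] and [10, Lemma 12].

**Lemma 7.** *Let $\beta(H)\le k$, and let both $C$ and $V(H)\setminus C$ be connected. For every partition of $N(C)$ into non-empty sets $N_1,N_2$, there is a path of length at most $5k$ from $N_1$ to $N_2$ with all inner vertices in $C$.*

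*Proof.* Call a closed walk in the Gaifman graph *odd* if it uses an odd number of edges between $N_1$ and $C$. There is an odd cycle: go from $N_1$ to $N_2$ through $C$ and return outside $C$. Let $Z$ be a shortest odd cycle.

Distances along $Z$ are distances in $H$. Otherwise, a shortcut would split $Z$ into two shorter closed walks, one of which is odd and contains an odd cycle.

Let $\mu$ halve $V(Z)$. Since $\bigcup\mu$ has diameter at most $k$, it meets $Z$ within an arc of at most $2k+1$ vertices. The rest of $Z$ is connected, so $|Z|-2k-1\le|Z|/2$, that is, $|Z|\le4k+2$. By parity, some maximal segment of $Z$ in $C$ has one of its two neighbours on $Z$ in $N_1$ and the other in $N_2$. This gives a path of length at most $4k+1\le 5k$. ∎

Each application of Lemma 7 costs $O(k)$ vertices. To need fewer applications, we retain useful paths from the ancestors of a node.

**Definition 3.** A *$k$-history* of $H$ is a sequence $(C_0,W_0),\dots,(C_t,W_t)$ such that

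- $C_0=V(H)$, and $C_{i+1}$ is a component of $C_i\setminus W_i$;
- $N(C_i)\subsetneq W_i\subseteq N[C_i]$, and $W_i$ has a connected cover of size at most $17k$.

An *$(m,p)$-memory* assigns to every $k$-history a set $M_t$ of at most $m$ vertices such that

- **(M1)** if $t>0$, then $M_t\subseteq M_{t-1}\cup N[C_t]$, where $M_{t-1}$ is the set assigned to the history without its last pair;
- **(M2)** every vertex of $M_t\cap C_t$ is joined to $W_t$ by a path of length at most $5k$ inside $M_t$;
- **(M3)** $W_t$ meets at most $p$ components of $W_t\cup M_t$.

Note that $N(C_{i+1})\subseteq W_i$ in every history.

**Lemma 8.** *If $\beta(H)\le k$ and $H$ has an $(m,p)$-memory for its $k$-histories, then $\mathit{cbw}(H)=O(m+pk)$.*

*Proof.* We extend the construction of Theorem 4. Every node $t$ receives a set $U_t$ of at most $9k$ edges and a component $C_t$ of $V(H)\setminus\bigcup U_t$. Again, $U_t$ is empty at the root and connected elsewhere. Away from the root, $V(H)\setminus C_t$ is therefore connected. We construct sets $W_t\subseteq X_t$ with the following invariant:

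$(\ast)$ Every vertex of $X_t\cap C_t$ is joined to $W_t$ by a path of length at most $5k$ inside $X_t$.

Let $J_t=X_s\cap C_t$ if $t$ has parent $s$, and let $J_t=\emptyset$ at the root. By $(\ast)$ at $s$, every vertex of $J_t$ is joined to $N(C_t)$ by a path of length at most $5k$ inside $J_t\cup N(C_t)$.

*Choosing $W_t$.* Start with $U_t\cup\{e\}$, where $e$ is chosen as in Theorem 4. If $J_t\ne\emptyset$, let $\mu$ halve $J_t$. Then $\bigcup\mu$ meets the connected set $C_t$.

Moreover, $\bigcup\mu$ is within distance $5k$ of $N(C_t)$. Otherwise it would lie inside $C_t$. It would then avoid both $V(H)\setminus C_t$ and all vertices within distance $5k$ of $N(C_t)$, which together form a connected set containing $J_t$.

So, if $J_t\neq\emptyset$, we add $\mu$ and at most $5k$ edges that connect it to $U_t$. In either case we have a connected set of at most $16k$ edges. Lemma 3 extends it to a connected set $\lambda_t$ of at most $17k$ edges. Put $W_t=\bigcup\lambda_t\cap N[C_t]$. Every component $C_c$ of $C_t\setminus W_t$ gets a child $c$, with a set $U_c$ of at most $9k$ edges from Lemma 3. Since $\lambda_t$ contains a set that halves $J_t$ whenever $J_t\ne\emptyset$, we have
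$$|J_t\cap C_c|\le|J_t|/2. \tag{1}$$

*Choosing $X_t$.* The pairs on the path from the root to $t$ form a $k$-history. Let $M_t$ be the set assigned to it, and start with $X_t=W_t\cup M_t\cup J_t$. While $N(C_t)$ meets several components of $X_t$, add a path from Lemma 7 that joins two of them. By (M3), we add fewer than $p$ paths. The invariant $(\ast)$ holds for their vertices, for $J_t$, and by (M2) for $M_t$.

Now $W_t$ lies in a single component of $X_t$. At the root, $W_t=\bigcup\lambda_t$ is connected. Elsewhere, $\lambda_t$ is connected, contains edges disjoint from $C_t$, and all its edges that meet $C_t$ lie in $W_t$. Hence every vertex of $W_t$ is joined to $N(C_t)$ inside $W_t$.

*The bags.* Let $B_t$ be the component of $X_t$ that contains $W_t$. By $(\ast)$, it contains $X_t\cap C_t$. We check condition 3 of Lemma 1 for a child $c$ of $t$. First, $B_t\cap C_c\subseteq J_c\subseteq B_c$. Next, (M1) gives $X_c\setminus C_c\subseteq X_t$. A vertex of $B_c\setminus C_c$ is joined to $N(C_c)\subseteq W_t$ by a path in $X_c\setminus C_c$, so it belongs to $B_t$. Thus we have a TD with connected bags.

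By (1), we have $|J_c|\le|J_t|/2+m+5pk$. It follows by induction that $|J_t|\le2(m+5pk)$ at every node. Hence $B_t$ has a cover of size at most $17k+3(m+5pk)$ whose edges all meet $B_t$. As long as their intersections with $B_t$ are not connected, some edge of $H$ joins two of their components, because $B_t$ is connected. Adding such edges at most doubles the cover. ∎

**Theorem 9.** *Every connected hypergraph $H$ with $\beta(H)\le k$ satisfies $\mathit{cbw}(H)=O(k^2)$. In particular, this holds if $\mathit{ccw}(H)\le k$.*

*Proof.* Each $W_t$ is covered by at most $17k$ edges, so it has at most $17k$ components. Thus $M_t=\emptyset$ defines a $(0,17k)$-memory. ∎

### 6.2 Bounded Arity

For graphs, we now construct a memory that connects any two vertices of $W_t$ at distance at most $r$. This leaves only $O(k/r)$ components. Storing a path for every such pair would take more than quadratic space. Instead, we divide the history into a few blocks. We store individual paths only within a block and serve all other pairs by one shared sparse graph per block.

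We use two known tools. The first is to represent a ball by its least vertex in a suitable order, as in the neighbourhood covers of Grohe, Kreutzer and Siebertz [9]. The second is the spanner theorem of Althöfer et al. [2]. It states that, for $j\ge1$, every graph on $n$ vertices has a spanning subgraph with at most $n\lceil n^{1/j}\rceil$ edges in which the ends of every original edge are at distance at most $2j+1$.

**Theorem 10.** *Every connected graph $G$ with $\beta(G)\le k$, where $k\ge2$, satisfies $\mathit{cbw}(G)=O(k^{9/5}\log k)$.*

*Proof.* We may assume that $k$ is large. Put
$$r=\lceil k^{1/5}\rceil,\qquad q=\lceil k^{3/5}\rceil,\qquad \sigma=2\lceil\log_2(18k)\rceil+1,\qquad D=(8\sigma+6)r.$$
We define $M_t$ by induction along a $k$-history. Since $G$ is a graph, $|W_i|\le18k$ for all $i$.

*Terminals.* The vertices of $W_0\cup\dots\cup W_t$ are the *terminals*. Each terminal lies in $W_i\cap C_i$ for exactly one $i$, which we call its *date*. Order the terminals by date, break ties by a fixed order of $V(G)$, and denote this order by $\prec$. For a terminal $w$ of date $i$, put
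$$F_w=C_i\setminus\{x\mid x\text{ is a terminal and }x\prec w\}.$$
The following facts are immediate.

- A terminal $x$ lies in $F_w$ if and only if $w\preceq x$. In that case $F_x\subseteq F_w$.
- $N(F_w)$ is a subset of $W_i$ and consists of terminals that precede $w$.

Consequently:

$(\dagger)$ A connected set that contains $w$ and no terminal preceding $w$ lies in $F_w$.

For a terminal $x$ and an integer $\rho\ge0$, let $z_\rho(x)$ be the least terminal within distance $\rho$ of $x$. For terminals $y,z$, let $\delta(y,z)$ be the length of a shortest $y$–$z$ path inside $F_z$, or $\infty$ if there is none. Extending the history changes none of these objects. The *anchors* at time $t$ are
$$Z_t=\{z_\rho(x)\mid x\in W_t,\ 0\le\rho\le r\}.$$
There are $O(kr)$ of them.

*Claim A.* Let $x\in W_t$ and $z=z_\rho(x)$, and let $P$ be a shortest $x$–$z$ path. If $z$ has date $t$, then $P$ lies in $C_t$. Otherwise, the first vertex $a$ of $P$ outside $C_t$ lies in $N(C_t)\subseteq W_{t-1}$, and $z=z_{\rho'}(a)$ for $\rho'=\operatorname{dist}(a,z)\le\rho$.

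The first part follows from $(\dagger)$. For the second, note that $x\in N[C_t]$ and $z\notin C_t$, so $a$ exists and lies in $N(C_t)$. The ball of radius $\rho'$ around $a$ contains $z$ and lies in the ball of radius $\rho$ around $x$. Hence $z$ is its least terminal, which proves the claim.

In particular, every anchor in $Z_t$ of date less than $t$ belongs to $Z_{t-1}$.

*Blocks.* We maintain a partition of the terminals into intervals of $\prec$, called *blocks*. At time $t$, first add each terminal of date $t$ as a block of its own. Then repeatedly merge two consecutive blocks if together they contain at most $q$ anchors of $Z_t$.

Old blocks gain anchors only by merging, so every block contains at most $q$ anchors. After the merges, any two consecutive blocks together contain more than $q$. Hence there are $O(kr/q)$ blocks. The least terminal of a block is its *head*. A head has been a head ever since its date.

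*Frames.* For a terminal $w$, consider the auxiliary graph on $N(F_w)$ in which two vertices are adjacent if they are joined by a path of length at most $8r$ with all inner vertices in $F_w$. By the spanner theorem, it has a subgraph with at most $36k$ edges in which originally adjacent vertices are at distance at most $\sigma$. For each edge of this subgraph, fix a corresponding path in $G$. These paths form the *frame* of $w$. If $w$ has date $i$, its frame is fixed at time $i$ and lies in $N[C_i]$.

*The memory.* We let $M_t$ be the set of vertices of the following walks:

- **(S1)** a shortest path from $x$ to $z_\rho(x)$, for every $x\in W_t$ and $0\le\rho\le4r$;
- **(S2)** a shortest path from $z$ to $z_{4r}(z)$, for every $z\in Z_t$;
- **(S3)** the paths in the frames of all current heads;
- **(S4)** a $y$–$z$ walk of length at most $\delta(y,z)+D$, for all $y\in W_t$ and $z\in Z_t$ such that $\delta(y,z)\le2r$ and $z$ lies in the block of $z_{2r}(y)$.

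We prove the next two claims together by induction on $t$.

*Claim B.* These walks can be chosen inside $M_{t-1}\cup N[C_t]$, where $M_{-1}=\emptyset$.

For (S1), apply Claim A. Either $P$ lies in $C_t$, or we follow $P$ up to $a$ and continue with a path stored under (S1) at time $t-1$. For (S2), an anchor of date $t$ belongs to $W_t$, so its path is one of those in (S1). The path of an older anchor was stored at time $t-1$. For (S3), the frame of a head of date $t$ lies in $N[C_t]$, and that of an older head lies in $M_{t-1}$.

For (S4), take a $y$–$z$ path of length $\delta(y,z)$ in $F_z$. If $z$ has date $t$, this path lies in $C_t$. Otherwise, let $y'$ be its first vertex outside $C_t$. Then $y'\in N(C_t)\subseteq W_{t-1}$ and $z\in Z_{t-1}$, and the remainder of the path has length $\delta(y',z)$. Replace this remainder by the walk given by Claim C at time $t-1$.

*Claim C.* If $y\in W_t$, $z\in Z_t$ and $\delta(y,z)\le2r$, then $M_t$ contains a $y$–$z$ walk of length at most $\delta(y,z)+D$.

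If $z$ lies in the block of $z_{2r}(y)$, the walk is stored under (S4). Otherwise, let $w$ be the head of the block of $z$. Since $\operatorname{dist}(y,z)\le2r$, we have
$$z_{4r}(z)\preceq z_{2r}(y)\prec w\preceq z .$$
Both $y$ and $z$ lie in $F_z\subseteq F_w$. The stored paths from $y$ to $z_{2r}(y)$ and from $z$ to $z_{4r}(z)$ therefore leave $F_w$. Let $a,b\in N(F_w)$ be their respective first vertices outside $F_w$.

Going from $a$ to $y$, then to $z$ along a shortest path in $F_z$, and then to $b$ gives a walk of length at most $2r+2r+4r$ with all inner vertices in $F_w$. So $a$ and $b$ are equal or adjacent in the auxiliary graph of $w$. The frame of $w$ thus contains an $a$–$b$ walk of length at most $8r\sigma$. Together with the stored paths from $y$ to $a$ and from $z$ to $b$, this gives a $y$–$z$ walk in $M_t$ of length at most $D$.

*Completion of the proof.* Claim B is (M1). Every stored walk starts at a terminal and has length at most $2r+D\le5k$. A terminal lies in $W_t$ or outside $C_t$, and $N(C_t)\subseteq W_t$. Following a stored walk backwards from a vertex of $C_t$ therefore leads to $W_t$. This proves (M2).

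For (M3), let $x,y\in W_t$ be at distance at most $r$, and let $z=z_r(x)$. By $(\dagger)$, the ball of radius $r$ around $x$ lies in $F_z$, so $\delta(y,z)\le2r$. By (S1) and Claim C, both $x$ and $y$ are joined to $z$ in $M_t$. Now the connected cover of $W_t$ yields a walk of length at most $34k$ that visits all of $W_t$. Cutting it into segments of length at most $r$ shows that (M3) holds with $p=\lceil34k/r\rceil$.

Finally, (S1) and (S2) contribute $O(kr^2)$ vertices. The frames contribute $O(kr/q)\cdot O(kr)$ vertices. Under (S4), we store at most $q$ walks for each $y\in W_t$, which gives $O(kqr\log k)$ vertices. Altogether,
$$m+pk=O\Big(kr^2+\frac{k^2r^2}{q}+kqr\log k+\frac{k^2}{r}\Big)=O(k^{9/5}\log k),$$
and Lemma 8 applies. ∎

**Corollary 11.** *Let $H$ be a connected hypergraph whose edges have size at most $d$, where $d\ge2$. If $\mathit{ccw}(H)\le k$, then $\mathit{cbw}(H)=O\big((dk)^{9/5}\log(dk)\big)$.*

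*Proof.* We may assume that $H$ has at least two vertices. Let $G$ be its Gaifman graph. A connected cover by $k$ edges of $H$ spans a connected set of at most $dk$ vertices, so $\beta(G)\le \mathit{ccw}(G)\le dk$. Moreover, $\mathit{cbw}(H)\le \mathit{cbw}(G)$, since each edge of $G$ in a cover can be replaced by an edge of $H$ that contains it. Now apply Theorem 10. ∎

## 7 Conclusion

We have compared two ways of excluding Cartesian products from the local joins of a decomposition. Connected covers keep the factor-three guarantee of hypertree width and are dual to brambles up to the same factor. Covers that must stay connected after projection have no linear duality. The freedom to connect a cover through variables outside its bag can thus reduce the width by an unbounded factor. This is a statement about widths, and we make no claim about running times on particular databases.

For graphs, the worst-case value of $\mathit{cbw}$ subject to $\mathit{ccw}\le k$ lies between $\Omega(k\log k/\log\log k)$ and $O(k^{9/5}\log k)$. We do not know whether it is $k^{1+o(1)}$. We also leave open whether a subquadratic bound holds for unbounded arity. Our proof does not extend directly, because a set covered by few edges may give rise to many anchors.

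## References

[1] I. Adler, G. Gottlob and M. Grohe. Hypertree width and related hypergraph invariants. *European J. Combin.* 28 (2007), 2167–2181.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.* 9 (1993), 81–100.

[3] R. Diestel. *Graph Theory*, 5th edition. Springer, 2017.

[4] R. Diestel and M. Müller. Connected tree-width. *Combinatorica* 38 (2018). arXiv:1211.7353.

[5] P. Erdős. Graph theory and probability. *Canad. J. Math.* 11 (1959), 34–38.

[6] W. Fischl, G. Gottlob and R. Pichler. General and fractional hypertree decompositions: hard and easy cases. In *Proc. PODS* (2018). arXiv:1611.01090.

[7] G. Gottlob, M. Lanzinger, R. Pichler and I. Razgon. Complexity analysis of generalized and fractional hypertree decompositions. *J. ACM* 68 (2021), Article 38. Extends [6].

[8] G. Gottlob, N. Leone and F. Scarcello. Hypertree decompositions and tractable queries. *J. Comput. Syst. Sci.* 64 (2002), 579–627.

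[9] M. Grohe, S. Kreutzer and S. Siebertz. Deciding first-order properties of nowhere dense graphs. *J. ACM* 64 (2017), Article 17.

[10] M. Hamann and D. Weißauer. Bounding connected tree-width. *SIAM J. Discrete Math.* 30 (2016). arXiv:1503.01592.

[11] P. Jégou and C. Terrioux. Tree-decompositions with connected clusters for solving constraint networks. In *Proc. CP* (2014), LNCS 8656.

[12] A. Bhalgat, D. Chakrabarty and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. In *Proc. APPROX* (2011).

[13] Connected tree decomposition(s): Parameterized complexity and algorithmic applications. Preprint, arXiv:2612.31179 (2026).

[14] M. Lanzinger, C. Okulmus, R. Pichler, A. Selzer and G. Gottlob. Soft and constrained hypertree width. *Proc. ACM Manag. Data* 3(2) (2025), Article 114. arXiv:2412.11669.

[15] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* 58 (1993), 22–33.
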